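# Constructing Lower and Upper Bounded Elmore Delay Routing Trees with a Given Topology: Approximation Schemes and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lower and Upper Bounded delay routing Tree (LUBT) is a rooted Steiner tree in which every source-sink delay lies in a prescribed interval. For a given topology and linear delay, a shortest LUBT can be found by linear programming. This paper treats the same problem under the Elmore delay, for unbuffered trees whose sinks are leaves and whose wires may be elongated.

We give an algorithm, polynomial in the input length and 1/ε, that finds a tree of cost at most 1+2ε times the optimum and meets all bounds after they are multiplied by 1+ε. Some relaxation is necessary. If the bounds must hold exactly and P ≠ NP, no ratio $2^{m^k}$ is achievable in polynomial time for any fixed $k$, where $m$ is the number of sinks. With upper bounds only, the trivial ratio $m$ is asymptotically best possible.

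Skew constraints need no relaxation. We show that minimum cost zero skew routing with a given topology is NP-hard and has a fully polynomial approximation scheme. Any positive skew bound can also be met exactly, in time that is additionally polynomial in the ratio of the total sink capacitance to the capacitance of a wire across the net.

## 1 Introduction

Clock routing and timing-driven routing are usually divided into two tasks. One chooses a topology. The other places the Steiner points and fixes the wire lengths, so that the delay requirements hold with as little wire as possible.

Under the linear delay model the second task is well understood. Deferred Merge Embedding (DME) solves it for zero skew [3]. Oh, Pyo and Pedram [1] solved it for arbitrary lower and upper bounds at each sink, using a linear program in the edge lengths called the Edge-Based Formulation (EBF). Maßberg [5] gave a combinatorial algorithm for upper bounds.

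Much less is known under the more accurate Elmore delay, where lengthening one wire slows every wire above it. Tsay [2] showed how to obtain exact zero skew, but DME no longer minimizes the cost [3]. Cong, Kahng, Koh and Tsao [4] gave heuristics for bounded skew, one of which combines sampling with dynamic programming. Hou, Hu and Sapatnekar [7] gave heuristics for upper bounds. The authors of [1] left the Elmore version of their problem to future work. They proposed nonlinear programming for it, and stated that it is convex when the lower bounds are zero.

The known performance guarantees concern other problems. These include free topologies under linear delay [9], [10], free topologies with Elmore delay as the objective [11], and sizing or buffering a tree that is already routed [8], [13]. To our knowledge, the complexity of the Elmore embedding problem was open even for zero skew, and no approximation scheme was known.

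For a given topology with $m$ sinks, we prove the following. The hardness statements assume P ≠ NP.

| Requirement | Algorithm | Hardness |
|---|---|---|
| Arbitrary bounds, multiplied by $1+\varepsilon$ | ratio $1+2\varepsilon$ (Theorem 5.1) | |
| Arbitrary bounds, exact | | no ratio $2^{m^k}$ (Theorem 3.3) |
| Upper bounds only, exact, source given | ratio $m$ (Lemma 3.1) | no ratio $(1-\delta)m$ (Theorem 3.1) |
| Zero skew, exact | ratio $1+2\varepsilon$ (Theorem 5.1) | NP-hard (Theorem 3.2) |
| Skew at most $B$, exact | ratio $1+2\varepsilon$ (Theorem 6.1) | NP-hard, since $B=0$ is allowed |

The running times are polynomial in the input length and $1/\varepsilon$. In the last row the time is also polynomial in a capacitance ratio defined in Section 6. Section 3.2 shows that the convexity statement of [1] is incorrect.

Our method uses arrival times as its variables. If the arrival times are held fixed and the load under an edge decreases, the edge becomes longer, yet the load seen above it still decreases. So overestimating a load is safe for lower bounds as well as for upper bounds. Moreover, multiplying all arrival times by $\lambda\ge1$ lengthens every edge by a factor between $\sqrt\lambda$ and $\lambda$. The spare wire absorbs all rounding errors.

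Several ingredients are borrowed. Obtaining a length from a delay is Tsay's elongation step [2]. Dynamic programming over loads and times goes back to van Ginneken [12], and a rounded version appears in [13]. The concavity of Elmore delay in the position of a branch point is used in [6], [7]. Encoding Subset Sum by a concave quadratic is due to Sahni [14].

Section 2 defines the problem. Section 3 studies the existence of solutions and the hardness of exact bounds. Section 4 presents our formulation. Sections 5 and 6 apply it to general bounds and to tolerable skew, and Section 7 concludes. The Appendix contains the reduction for zero skew.

## 2 Terminology and Problem Definition

We follow the notation of [1]. The topology $T$ has points $s_0,\dots,s_n$. The source $s_0$ is the root and has one or two children. The sinks $s_1,\dots,s_m$ are the leaves. The other points are Steiner points, each with two children. Sink locations are given, and the source location may be given or free.

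Edge $k$ joins $s_k$ to its parent $s_p$. An *embedding*, also called a tree, consists of locations and of edge lengths
$$e_k\ge dist(s_k,s_p),$$
where $dist$ is the Manhattan distance. Its *cost* is $\sum_k e_k$. As in [1], edges that overlap count separately. An embedding is *$\theta$-elongated* if $e_k\ge(1+\theta)\,dist(s_k,s_p)$ for every $k$.

We choose units so that wire has resistance 1 and capacitance 1 per unit length. Sink $s_j$ has a load $c_j\ge0$. Let $T_k$ be the subtree rooted at $s_k$, let $c_k$ be its total sink load, and let $W_k$ be its total wire length. Put
$$C_k=c_k+W_k,\qquad D_k=C_k+e_k,\qquad f(e,C)=e\,(e/2+C).$$
The delay of edge $k$ and the delay of sink $s_j$ are
$$\tau_k=f(e_k,C_k)=\tfrac12(D_k^2-C_k^2),\qquad delay(s_j)=\sum_{k\in path(s_0,s_j)}\tau_k. \tag{1}$$
This is the model of [1, Section 7]. It has no buffers and no driver resistance.

We use three consequences of (1).

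- No delay exceeds $W_0(W_0+c_0)$.
- By telescoping, the delay to a sink of $T_k$ is at most $C_k^2/2$ from $s_k$, and at most $D_k^2/2$ from the parent of $s_k$.
- Call the path length from the source to a point its *depth*. Let $s_j$ have depth $L$, and let each edge $k$ that branches off $path(s_0,s_j)$ do so at depth $r_k$. Then

$$delay(s_j)=f(L,c_j)+\sum_k r_kD_k. \tag{2}$$

If the source fires at time $t_0$, the *arrival time* $t_k$ is $t_0$ plus the delay from $s_0$ to $s_k$.

**Definition 2.1 Elmore LUBT Problem:** *Given a topology, rational locations and loads, and rational bounds $0\le l_j\le u_j$, where $u_j=\infty$ is allowed, find an embedding of minimum cost such that*
$$l_j\le t_j\le u_j\qquad j=1,\dots,m.$$
*Here $t_0=0$, unless the instance is declared* floating, *in which case $t_0$ may be any real number.*

An embedding that meets the bounds is a *LUBT*, and OPT is the minimum cost. Routing with skew at most $B$ is the floating instance with all bounds equal to $[0,B]$. A driver resistance delays all sinks equally, so it has no effect on floating instances.

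Exact bounds can force irrational lengths. Our algorithms therefore output rational locations and rational arrival times. These determine the lengths exactly, by Equation (4) below. We write $x^+=\max(x,0)$.

## 3 Topology and the Bounds under Elmore Delay

### 3.1 Existence of a Solution

A *star* is an embedding in which all Steiner points lie at the source and only sink edges have positive length. Stars are used in [1] to prove existence under linear delay, and they serve the same purpose here.

**Lemma 3.1** *Let the source location be given and let $t_0=0$. A LUBT exists if and only if $u_j\ge f(dist(s_0,s_j),c_j)$ for all $j$. If so, and all $l_j$ are zero, the shortest star is a LUBT of cost at most $m\cdot$OPT.*

**Proof** Necessity follows from (2). In a star the sinks do not affect each other, so $s_j$ can be given the delay $\max\{l_j,\ f(dist(s_0,s_j),c_j)\}$. When $l_j=0$, its edge has length $dist(s_0,s_j)\le$ OPT. □

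### 3.2 Upper Bounds Alone Do Not Give a Convex Problem

Take two sinks of load 0 at a common location, at distance 1 from the source, with bounds $[0,1/2]$. Let their common parent be a Steiner point of depth $r$. By (2), the bounds force $r+e_1=r+e_2=1$ and $r(1-r)=0$. So the feasible set of the Elmore EBF consists of two isolated points.

Such choices can encode an NP-complete problem. In *Subset Sum* [15] we are given positive integers $a_1,\dots,a_q$ with sum $A$, and a positive integer $b\le A$. The question is whether some subset has sum $b$.

**Theorem 3.1** *For every fixed $\delta>0$, it is NP-hard to approximate the Elmore LUBT problem within $(1-\delta)m$. This holds for feasible instances in which the source and sinks lie on a line, all lower bounds are zero, and only two upper bounds are finite.*

**Proof** It suffices to prove a gap of $(1-3\delta)m$ when $1/\delta\ge4$ is an integer. Put
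$$R=2A/\delta,\qquad p_0=R,\qquad p_i=p_{i-1}+a_i,\qquad \kappa=8q/\delta .$$
The source is at coordinate 0. A path, the *spine*, leads from it to an *end* sink at $p_q$. Every other sink is attached to its own Steiner point on the spine. Starting from the source, their order is:

- $\nu$ *spectators* and then one *probe*, all at $p_0$;
- for $i=1,\dots,q$, a *guard* at $p_{i-1}$ and then an *item* at $p_i$.

Item $i$ has load $\bar c_i=p_{i-1}+1$, and all other loads are zero. Thus $m=\nu+2q+2$. Choose $\nu$, polynomial in $q$, so that $\nu-\kappa\ge(1-\delta)m$. The finite bounds are
$$u_{probe}=R\Big(p_q+\sum_i\bar c_i+b\Big)-\frac{R^2}2,\qquad u_{end}=\frac{p_q^2}2+\sum_i p_i\bar c_i-b .$$
The instance is feasible by Lemma 3.1. We will use the identity
$$(p_i-z)(\bar c_i+z)=p_i\bar c_i-z+z(a_i-z). \tag{3}$$

Suppose some subset has sum $b$. Lay the spine straight. Attach item $i$ at $p_{i-1}$ if $a_i$ is in the subset. Attach every other sink at its own location. By (2) and (3), both bounds hold with equality. The cost is $p_q+b\le(1+\delta)R$.

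Conversely, take a LUBT in which at least $\kappa$ spectators are attached at depth at least $\delta R$. We show that some subset has sum $b$.

A sink at coordinate $p$ that is attached at depth $r$ has an edge of length at least $(p-r)^+$. Denote this quantity by $z_i$ for item $i$ and by $z_i'$ for guard $i$. Let $S=\sum_i(\bar c_i+z_i+z_i')$. Since $p_q\le2R$, we have $p_q+S\le8qR$.

Let the probe be attached at depth $r$, and put $d=(R-r)^+$. Every spectator edge has length at least $d$. The spine has length $L\ge\max(p_q,r)$, and $xL-x^2/2$ increases for $0\le x\le L$. So (2) gives
$$
\begin{aligned}
delay(probe)&\ge r^2/2+r(L-r+S)+\kappa\delta Rd\\
&\ge(R-d)(p_q+S)-R^2/2+8qRd\\
&\ge R(p_q+S)-R^2/2 .
\end{aligned}
$$
The probe's bound therefore gives $\sum_i(z_i+z_i')\le b$.

It follows that guard $i$ is attached at depth at least $R-b$. It also precedes item $i$, so $z_i'\ge(z_i-a_i)^+$. By (2) and (3),
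$$delay(end)\ge \frac{p_q^2}2+\sum_i\big(p_i\bar c_i-z_i+\psi_i\big),\qquad \psi_i=z_i(a_i-z_i)+(R-b)(z_i-a_i)^+ .$$
Since $z_i\le b<R-b$, each $\psi_i$ is nonnegative and vanishes only for $z_i\in\{0,a_i\}$. The bound on the end sink gives $\sum\psi_i\le\sum z_i-b\le0$. Hence $z_i\in\{0,a_i\}$ for all $i$, and $\sum z_i=b$.

So if no subset has sum $b$, every LUBT has more than $\nu-\kappa$ spectator edges longer than $(1-\delta)R$. Its cost exceeds $(1-\delta)^2mR\ge(1-3\delta)m\cdot(1+\delta)R$. □

### 3.3 Zero Skew and General Bounds

**Theorem 3.2** *Finding a minimum cost zero skew embedding of a given topology is NP-hard, even for collinear sinks, whether the source location is given or free.*

*More precisely, from a Subset Sum instance one can compute in polynomial time a topology with a free root of two children, collinear sinks with loads, a location $P$, and positive rationals $K,\zeta,H^*$ such that:*

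*(a) If some subset has sum $b$, there is a zero skew tree of cost at most $K$ with its root at $P$ and all delays equal to $H^*$.*

*(b) Otherwise every zero skew tree costs more than $K+\zeta$.*

**Proof** Statements (a) and (b) are proved in the Appendix. For the version with a given source, join a source at $P$ to the root. □

**Theorem 3.3** *For every fixed $k$, it is NP-hard to approximate the Elmore LUBT problem within $2^{m^k}$, even on feasible instances.*

**Proof** Take the instance of Theorem 3.2, with root $s_v$. Let $\Lambda$ be $K$ plus its total sink load. Add a source at distance 1 from $P$, whose only child is a new Steiner point $s_p$. The children of $s_p$ are $s_v$ and a new sink at $P$ of large load $M$.

Put $u=1/2+M+\Lambda$. The new sink has bounds $[0,u]$. Each old sink has both bounds equal to $u+H^*$. For large $M$ the instance is feasible by Lemma 3.1.

In case (a), put $s_p$ at $P$ with $e_p=1$, and give the new sink an edge of length zero. The old sinks have delay
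$$1/2+M+C_v+e_v+f(e_v,C_v)+H^*.$$
By continuity, this equals $u+H^*$ for some $e_v\in[0,\Lambda-C_v]$. The new sink then meets its bound, and the cost is at most $K+1$.

In case (b), every LUBT has zero skew in $T_v$, so $D_v\ge\Lambda+\zeta$. By (2), the new sink's bound gives $e_pD_v\le\Lambda$. The new sink's edge therefore has length at least $1-e_p\ge\zeta/(\Lambda+\zeta)$, and so
$$t_p\le u-M\zeta/(\Lambda+\zeta).$$
The old sinks arrive after time $u$. Hence $D_v^2/2\ge M\zeta/(\Lambda+\zeta)$, and the cost is at least $\sqrt{2M\zeta/(\Lambda+\zeta)}-\Lambda$. An $M$ with polynomially many bits makes this exceed $2^{m^k}(K+1)$. □

## 4 Time-Based Formulation

This section gives an algorithm that meets the bounds exactly and competes with every slightly elongated LUBT.

### 4.1 Edge Lengths from Arrival Times

Suppose arrival times are given, with $\tau_k=t_k-t_p\ge0$ on every edge. By (1), exactly one set of lengths produces these times. It is computed bottom up, starting from $C_j=c_j$ at the sinks:
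$$D_k=\sqrt{C_k^2+2\tau_k},\qquad e_k=D_k-C_k,\qquad C_p=\sum_{s_k\text{ child of }s_p}D_k. \tag{4}$$
The map $C\mapsto\sqrt{C^2+2\tau}$ is nondecreasing and 1-Lipschitz. In particular, the lengths can be evaluated in time polynomial in the input length and the number of digits wanted.

**Lemma 4.1** *Let the edge delays change from $\tau$ to $\tau'$. Suppose $\tau_k'=\lambda\tau_k$ with $\lambda\ge1$, and $\tau_i\le\tau_i'\le\lambda\tau_i$ for every edge $i$ of $T_k$. Then*
$$\sqrt\lambda\,e_k\le e_k'\le\lambda e_k .$$

**Proof** Induction with (4) gives $C_k\le C_k'\le\sqrt\lambda\,C_k$. Therefore
$$f(\sqrt\lambda\,e_k,C_k')\le\lambda f(e_k,C_k)\le f(\lambda e_k,C_k').$$
The middle term equals $f(e_k',C_k')$, and $f$ is strictly increasing in its first argument. □

### 4.2 Wire Constraints and Delay Constraints

We give each point $s_k$ a *label* $(x_k,w_k,z_k,\alpha_k,\beta_k)$. Here $x_k$ is a location. The numbers $w_k\ge0$ and $z_k\ge0$ are wire budgets for $T_k$ and for edge $k$, with $z_0=0$. The interval $[\alpha_k,\beta_k]$ is a nonempty set of acceptable arrival times.

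Given locations must be respected. A sink has $w_j=0$ and $[\alpha_j,\beta_j]=[l_j,u_j]$. Unless the instance is floating, we require $0\in[\alpha_0,\beta_0]$.

For a point $s_k$ with parent $s_p$, put
$$d_k=dist(x_k,x_p),\qquad \tau_k^-=f(d_k,c_k+w_k),\qquad \tau_k^+=f(z_k,c_k+w_k).$$
The *wire constraints* are
$$d_k\le z_k,\qquad w_p\ge\sum_{s_k\text{ child of }s_p}(w_k+z_k). \tag{5}$$
The *delay constraints* are
$$\alpha_p\ge\alpha_k-\tau_k^+,\qquad \beta_p\le\beta_k-\tau_k^-. \tag{6}$$
A labeling that satisfies all these conditions is *valid*.

**Lemma 4.2** *From a valid labeling one obtains a LUBT of cost at most $w_0$.*

**Proof** Take $t_0=0$, or $t_0=\alpha_0$ in a floating instance. Going down the tree, put $t_k=\max(\alpha_k,\ t_p+\tau_k^-)$. If $t_p\in[\alpha_p,\beta_p]$, then (5) and (6) give
$$t_k\in[\alpha_k,\beta_k],\qquad \tau_k^-\le t_k-t_p\le\tau_k^+ .$$
So every sink meets its bounds.

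Define the lengths by (4). We show bottom up that $W_k\le w_k$. This holds at the sinks. If it holds at $s_k$, then
$$D_k\le\sqrt{(c_k+w_k)^2+2\tau_k^+}=c_k+w_k+z_k .$$
Thus $W_k+e_k\le w_k+z_k$, and (5) carries the claim to the parent.

Finally, $f(d_k,C_k)\le\tau_k^-\le f(e_k,C_k)$ gives $e_k\ge d_k$. So the lengths fit the locations $x_k$. □

### 4.3 Placement of Steiner Points

For $\eta>0$ let $Q=\lceil n(n+1)/\eta\rceil$. On each axis, divide every interval between consecutive coordinates of given locations into $Q$ equal parts. Let $G_\eta$ be the resulting grid, which has $O(m^2Q^2)$ points.

**Lemma 4.3** *The free points of any embedding can be moved to $G_\eta$ so that no distance grows by more than a factor $1+\eta$.*

**Proof** First project all points onto the bounding box of the given locations. This increases no distance. Then treat each axis separately.

The free coordinates cut an interval of length $L$ between consecutive given coordinates into at most $n+1$ gaps. A largest gap has length at least $L/(n+1)$. Round every other gap down to a multiple of $L/Q$, and add the removed length to the largest gap. It gains at most $nL/Q\le\eta L/(n+1)$.

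All coordinates now lie on the grid. No gap has grown by more than a factor $1+\eta$, and every distance is a sum of gaps. □

### 4.4 Summary of the Algorithm

The algorithm takes rationals $0<\theta\le1$ and $0<W_{\min}\le1\le W_{\max}$. Put
$$\eta=\theta/10,\qquad \gamma=1+\frac{\eta}{2n+2}.$$
Then $\gamma^{n+1}\le1+\eta$ and $(1+\eta)^5\le1+\theta$.

Let $d_{\min}$ be the minimum of $W_{\min}$ and all positive distances in $G_\eta$, and put $\xi=\eta d_{\min}/(2n)$. Let $\Gamma$ consist of 0 and the integer powers of $\gamma$ between $\xi^2/4$ and $2(1+2W_{\max}+c_0)^2$. We allow only labels with
$$x_k\in G_\eta,\qquad w_k,z_k\in\Gamma,\qquad \alpha_k\in\bigcup_j(l_j-\Gamma),\qquad \beta_k\in\bigcup_j(u_j-\Gamma). \tag{7}$$
The number of these labels and their bit lengths are polynomial in the input length and $1/\theta$.

Each constraint involves only a point and its at most two children. Working bottom up, we mark the labels of each point that extend to a valid labeling of its subtree. We choose a marked label of the source with least $w_0$, recover the labeling, and apply Lemma 4.2.

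### 4.5 Near-Optimality of the Method

**Theorem 4.1** *Suppose the instance has a $\theta$-elongated LUBT of cost $W\in[W_{\min},W_{\max}]$. Then the algorithm returns a LUBT of cost at most $(1+\theta)W$, in time polynomial in the input length and $1/\theta$.*

**Proof** Let $e_k,W_k,C_k,\tau_k,t_k$ refer to the elongated LUBT. We construct a valid labeling of the form (7) with $w_0\le(1+\theta)W$. Let $up(\cdot)$ and $down(\cdot)$ round a positive number to an integer power of $\gamma$, and let both fix 0.

*Locations and budgets.* Choose the $x_k$ by Lemma 4.3. Then
$$d_k\le\frac{1+\eta}{1+\theta}\,e_k\le e_k .$$
Define
$$z_k=up\big((1+\eta)e_k+\xi\big),\qquad w_p=up\Big(\sum_{s_k\text{ child of }s_p}(w_k+z_k)\Big).$$
The constraints (5) hold. Each term is rounded at most $n+1$ times, so
$$W_k\le w_k\le(1+\eta)^2(W_k+\eta d_{\min}/2). \tag{8}$$
In particular, $w_0\le(1+\eta)^3W\le(1+\theta)W$.

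*Room on each edge.* We claim that
$$\tau_k^-\le\frac{\tau_k}{1+\eta},\qquad \tau_k^+\ge(1+\eta)\tau_k. \tag{9}$$
The second inequality follows from $z_k\ge(1+\eta)e_k$ and $w_k\ge W_k$. The first is trivial if $d_k=0$. Otherwise $d_k\ge d_{\min}$, and (8) gives
$$d_k/2+c_k+w_k\le(1+\eta)^3(e_k/2+C_k).$$
Hence $\tau_k^-\le(1+\eta)^4\tau_k/(1+\theta)\le\tau_k/(1+\eta)$.

*Time intervals.* For each sink $s_j$, put $a(j,j)=b(j,j)=0$. Going up the path from $s_j$ to the source, put
$$a(p,j)=down\big(a(k,j)+\tau_k^+\big),\qquad b(p,j)=up\big(b(k,j)+\tau_k^-\big).$$
Define
$$\alpha_k=\max_j\,\big(l_j-a(k,j)\big),\qquad \beta_k=\min_j\,\big(u_j-b(k,j)\big),$$
where $j$ ranges over the sinks of $T_k$. The directions of rounding give (6).

A path has at most $n$ edges, so (9) and $\gamma^n\le1+\eta$ give
$$b(k,j)\le t_j-t_k\le a(k,j).$$
Since $l_j\le t_j\le u_j$, we obtain $\alpha_k\le t_k\le\beta_k$. So every interval is nonempty, and the condition at the source holds.

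*Range of the numbers.* Every positive number that was rounded is at least $\xi^2/2$. Indeed $z_k\ge\xi$, and every positive $d_k$ is at least $\xi$. All budgets are at most $w_0\le2W_{\max}$. Also $b(k,j)\le a(k,j)\le w_0(w_0+c_0)$. So all rounded values lie in $\Gamma$. □

## 5 General Lower and Upper Bounds

Multiplying lengths and loads by a number $\mu$, and bounds by $\mu^2$, gives an equivalent instance. We may therefore assume that all finite data are integers. Let $V\ge1$ bound their absolute values and $c_0$.

**Lemma 5.1** *A feasible instance has OPT $=0$ or $1/(2V)\le$ OPT $\le6mV$.*

**Proof** Suppose OPT $>0$. If two given locations differ, then OPT $\ge1$. Otherwise the tree of cost zero violates the integer bounds, so every LUBT has a delay of at least 1. Then $\mathrm{OPT}(\mathrm{OPT}+V)\ge1$, which gives the lower bound.

For the upper bound, we may assume that the source lies in the bounding box of the given locations. It is then within $4V$ of every sink. If $t_0=0$, use the star in the proof of Lemma 3.1. In a floating instance, use the star with $t_0=-12V^2$ and $t_j=l_j$. In both cases each sink edge has length at most $6V$. □

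The case OPT $=0$ is recognized directly. From now on we take $W_{\min}=1/(2V)$ and $W_{\max}=18mV$.

**Theorem 5.1** *For every feasible Elmore LUBT instance, floating or not, and every rational $0<\varepsilon\le1$, one can compute an embedding of cost at most $(1+2\varepsilon)$OPT such that*
$$(1+\varepsilon)\,l_j\le t_j\le(1+\varepsilon)\,u_j\qquad j=1,\dots,m.$$
*The time is polynomial in the input length and $1/\varepsilon$. In particular, minimum cost zero skew routing with a given topology has a fully polynomial approximation scheme whose trees have skew exactly zero.*

**Proof** Take an optimal tree. Keep its locations and multiply all its arrival times by $1+\varepsilon$. By Lemma 4.1, every edge grows by a factor between $\sqrt{1+\varepsilon}\ge1+\varepsilon/3$ and $1+\varepsilon$. The result is an $(\varepsilon/3)$-elongated LUBT for the multiplied bounds.

Apply Theorem 4.1 to those bounds with $\theta=\varepsilon/3$. The cost is at most $(1+\varepsilon/3)(1+\varepsilon)\mathrm{OPT}\le(1+2\varepsilon)\mathrm{OPT}$.

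Zero skew is the floating instance with all bounds $[0,0]$, and the multiplication leaves these bounds unchanged. □

The dependence on $1/\varepsilon$ cannot be made polynomial in $\log(1/\varepsilon)$ unless P = NP. Such an algorithm would distinguish the two cases of Theorem 3.2.

## 6 Tolerable Skew Clock Routing

For a skew bound $B>0$, Theorem 5.1 gives skew at most $(1+\varepsilon)B$. We now remove this excess. Let $\Delta$ be the largest distance between two given locations. We may assume $\Delta>0$, since otherwise OPT $=0$. Put
$$\rho=1+\min\{c_0/\Delta,\ B/\Delta^2\}.$$
The first ratio compares the total sink capacitance with the capacitance of one wire across the net. For example, $\rho\le m+1$ if no single sink has more capacitance than that wire.

**Theorem 6.1** *For a given topology, a skew bound $B\ge0$ and a rational $0<\varepsilon\le1$, one can compute a tree of skew at most $B$ and cost at most $(1+2\varepsilon)$OPT. The time is polynomial in the input length, $1/\varepsilon$ and $\rho$.*

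**Proof** Put $\sigma=\varepsilon^2/(400m^2\rho)$ and $\theta=\sigma/3$. By Theorem 4.1, it suffices to show that some $\theta$-elongated tree has skew at most $B$ and cost at most $(1+1.1\varepsilon)$OPT.

Take an optimal tree, of cost $W\ge\Delta$ and skew $B'\le B$. If $B'=0$, the proof of Theorem 5.1 supplies the required tree. Otherwise choose $t_0$ so that the sink times range from 0 to $B'$. Since $B'\le W(W+c_0)$, we have $B'\le\rho W^2$. The locations stay fixed in the following two steps.

*Step 1: stretch time.* Let $\varphi$ be the continuous increasing function with $\varphi(B')=B'$ that has slope $1+\sigma$ where it is positive and slope $1+\varepsilon$ where it is negative. Replace each $t_k$ by $\varphi(t_k)$.

The function $\varphi$ is concave. So the delay of an edge of positive length is stretched at least as much as that of any edge below it, and Lemma 4.1 applies. The cost becomes at most $(1+\varepsilon)W$. Every edge grows by a factor at least $\sqrt{1+\sigma}\ge1+\theta$. An edge whose lower end now has negative time grows by a factor at least $1+\varepsilon/3$. The sink times lie in $[-h,B']$, where $h=2\sigma B'$.

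*Step 2: delay the early sinks.* Call a point *late* if its subtree contains a sink of time greater than $B'/2$. The source is late. Call a point a *head* if it is not late, while its parent is late and has negative time. The subtrees of the heads are disjoint, and they contain every sink of negative time.

Add $h$ to all times in these subtrees. Since $h\le B'/2$, all sink times now lie in $[0,B']$.

Only the edges entering heads change their delay. Each of these at most $m$ edges grows by at most $\sqrt{2h}$. By the Lipschitz property of (4), every $C_k$ grows by at most
$$m\sqrt{2h}=\frac{\varepsilon}{10}\sqrt{B'/\rho}\le\frac\varepsilon{10}\min\{W,\sqrt{B'}\}.$$
Taking $k=0$ shows that the cost is at most $(1+1.1\varepsilon)W$.

Edge $k$ can shrink only if $s_k$ is a proper ancestor of a head. Such a point is late and has negative time. Its delay to some sink exceeds $B'/2$, so $C_k\ge\sqrt{B'}$ before Step 2. Hence $C_k$ grows by at most the factor $\mu=1+\varepsilon/10$.

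Since $f(e/\mu,\mu C)\le f(e,C)$, the edge shrinks by at most this factor. Finally, $(1+\varepsilon/3)/\mu\ge1+\varepsilon/5\ge1+\theta$, so the tree remains $\theta$-elongated. □

## 7 Conclusion

Under the Elmore delay, a given topology does not make exact delay bounds tractable. Even with upper bounds alone, no polynomial algorithm has an asymptotically better guarantee than the star, unless P = NP. Once all bounds are multiplied by a common factor $1+\varepsilon$, a nearly shortest tree can be found in fully polynomial time. Zero skew needs no relaxation. Neither does bounded skew when $\rho$ is polynomially bounded.

These results are theoretical. The polynomials have high degree, and the algorithm has not been implemented. The reductions use numbers of exponential size, so they do not establish strong NP-hardness. It remains open whether the dependence on $\rho$ in Theorem 6.1 can be removed.

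## 8 Appendix

**Proof of Theorem 3.2**

In a zero skew tree, the *height* of a point is its common delay to the sinks below it. Heights do not decrease toward the root. An edge with delay $H$ and load $C$ has length
$$g(H,C)=\sqrt{C^2+2H}-C .$$
This length increases with $H$. From $g=H/(C+g/2)$ we obtain, for $C>0$,
$$\frac HC-\frac{H^2}{2C^3}\le g(H,C)\le\frac HC. \tag{10}$$

### 8.1 A Gadget with Two Optimal States

Two *twins*, each of load $7h$, lie at distance $2h$ from the origin and have a common parent. Zero skew forces their edges to have the same length $z$. Their parent's edge, the *stem*, has length $s$. A third sink, the *waiter*, has load $2h$ and lies at the origin. Its edge must supply at least the delay of the twins' branch.

**Lemma 8.1** *Let $h>0$, $z,s\ge0$, $z+s\ge2h$ and $H\ge f(z,7h)+f(s,14h+2z)$. Put $X=\sqrt{4h^2+2H}$. Then*
$$2z+s+g(H,2h)\ \ge\ 8h+\tfrac1{14}\min\{|X-6h|,\ |X-8h|\}.$$
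*The left side equals $8h$ in* state 0, *where $(z,s,H)=(2h,0,16h^2)$, and in* state 1, *where $(z,s,H)=(0,2h,30h^2)$.*

**Proof** Scale so that $h=1$. We may decrease $z$ and $s$ until $z+s=2$. The left side is then $z+X$, and
$$H\ge30-5z-z^2\ge\max\{16,\ 30-7z\}.$$
So $X\ge6$ and $z\ge(64-X^2)/14$.

If $X\ge8$, the claim follows from $z\ge0$. If $6\le X\le8$, then $z+X-8\ge(8-X)(X-6)/14$, and the larger of the two factors is at least 1. The two states are checked by substitution. □

### 8.2 The Instance

Given a Subset Sum instance, put
$$h_i=2^i,\qquad y=8h_q,\qquad H^*=y^2/2,\qquad J=4y(b+1),\qquad \mu_i=\frac{Ja_i}{14h_i^2}.$$
Let $N=(2^qA)^{k_0}$ for a sufficiently large absolute constant $k_0$. Below, $O(\cdot)$ hides factors bounded by a fixed power of $2^qA$, independent of $N$. All numbers have polynomially many bits. Define $P$ by
$$N^3P=H^*-\frac1N\Big(\sum_i\mu_i(H^*-16h_i^2)-J(b-\tfrac12)\Big). \tag{11}$$
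Then $0<P=O(N^{-3})$.

All sinks lie on a line. The *spine* is the path from a sink called the *runner* up to the root. The other rows of the table are attached to successive points of the spine, from the bottom up. The four middle rows are repeated for $i=1,\dots,q$.

| Sink | Coordinate | Load |
|---|---|---|
| runner | $0$ | $N^3$ |
| twins $i$, attached by their stem | $2h_i$ | $7h_i$ each |
| ballast $i$ | $0$ | $\mu_iN^2$ |
| toll $i$ | $0$ | $14h_i^2N/a_i$ |
| waiter $i$ | $0$ | $2h_i$ |
| target | $P$ | $N^5$ |
| timer, attached at the root | $y$ | $0$ |

Finally, put
$$K_0=y+8\sum_ih_i+\frac{8A}{7N},\qquad K=K_0+\frac{b+1/4}N,\qquad \zeta=\frac1{4N}.$$

The idea is as follows. State 1 of gadget $i$ costs an extra $a_i/N$ at the toll. It also attaches the ballast at a greater height, which lengthens the spine in proportion to $a_i$. The spine must reach the target, and the timer charges for any height beyond $H^*$.

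Consider any zero skew tree of cost $O(1)$. The timer's edge shows that all heights are $O(1)$. Spine edges have load at least $N^3$, so all spine points lie within $O(N^{-3})$ of the origin.

Let $H_i$ be the height at which ballast $i$ is attached, and let $H$ be the height at which the target is attached. Let $\ell$ be the length of the spine below the latter point.

An edge in this part of the spine has load $N^3+\mu N^2+O(N)$, where $\mu$ is the sum of the $\mu_i$ over the ballasts below it. If its delay is $\tau$, its length is $\tau N^{-3}(1-\mu/N+O(N^{-2}))$. Summing gives
$$N^3\ell=H-\frac1N\sum_i\mu_i(H-H_i)+O(N^{-2}). \tag{12}$$

### 8.3 Proof of Statement (a)

Let $\chi\in\{0,1\}^q$ satisfy $\sum a_i\chi_i=b$. Give all four spine points of gadget $i$ the height $(16+14\chi_i)h_i^2$. Give the twins' parent the height $16h_i^2$ if $\chi_i=0$, and the height 0 if $\chi_i=1$. Give the last two spine points the height $H^*=32h_q^2$.

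These heights do not decrease toward the root, because $30h_i^2<16h_{i+1}^2$. Define the lengths by (4). Then gadget $i$ is in state $\chi_i$.

Its twins, stem and waiter cost $8h_i$. By (10), toll $i$ costs $(8/7+\chi_i)a_i/N+O(N^{-3})$. The timer costs $y$, and all other edges together cost $O(N^{-2})$. The total is $K_0+b/N+O(N^{-2})\le K$.

It remains to place the points. By (11) and (12),
$$N^3(\ell-P)=J/(2N)+O(N^{-2})>0 .$$
Place each spine point at the smaller of $P$ and its path length from the runner. The last two spine points then lie at $P$.

Place the twins' parent at its spine point if $\chi_i=0$, and at $2h_i$ if $\chi_i=1$. The edges of the twins, stems, target and timer are then long enough. By (10), the ballast, toll and waiter edges are all longer than $P$. So this is an embedding, its root is at $P$, and all delays equal $H^*$. □

### 8.4 Proof of Statement (b)

Suppose a zero skew tree has cost at most $K+\zeta=K_0+(b+\frac12)/N$. We show that some subset has sum $b$.

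Put $X_i=\sqrt{4h_i^2+2H_i}$. Choose $\chi_i\in\{0,1\}$ to minimize $E_i=|X_i-(6+2\chi_i)h_i|$. Write $E=\sum E_i$ and $b'=\sum a_i\chi_i$. Then
$$H_i=(16+14\chi_i)h_i^2+O(E_i). \tag{13}$$
We bound the cost in three parts.

- Stem $i$ is attached at height at most $H_i$, and waiter $i$ at height at least $H_i$. Also $z+s\ge2h_i-O(N^{-3})$. So Lemma 8.1 applies after increasing $s$ and $H_i$ by $O(N^{-3})$. Hence the twins, stem and waiter cost at least $8h_i+E_i/14-O(N^{-3})$.
- Toll $i$ is attached at height at least $H_i$. By (10) and (13), it costs at least $(8/7+\chi_i)a_i/N-O(E_i/N)-O(N^{-3})$.
- The timer's edge has length at least $y-O(N^{-3})$, and also at least $\sqrt{2H}$.

Adding these bounds and subtracting $K_0$ gives
$$\frac{b'}N+\Big(\frac1{14}-O(N^{-1})\Big)E+\big(\sqrt{2H}-y\big)^+\le\frac{b+1/2}N+O(N^{-3}).$$
Therefore
$$b'\le b,\qquad E=O(1/N),\qquad H\le H^*+y(b+1)/N+O(N^{-2}).$$

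The coefficient of $H$ in (12) is positive. Substituting these estimates into (12), and using (11) and (13), gives
$$N^3(\ell-P)\le\frac{y(b+1)+J(b'-b+\frac12)}N+O(N^{-2}).$$
If $b'\le b-1$, the right side is at most $-y(b+1)/N+O(N^{-2})$.

However, the path from the runner to the target has length at least $P$, and the target's edge has length $O(N^{-5})$. So $N^3(\ell-P)\ge-O(N^{-2})$, a contradiction. Hence $b'=b$, which proves Theorem 3.2. □
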